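\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\PP{\mathcal{P}}
\def\HH{\mathcal{H}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\X{\mathfrak{X}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}

\title{\bf Global Controllability Criteria for Affine Systems With Drifts:\\ Closed Leaves and Invariant Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

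\begin{abstract}
This article characterizes global controllability of smooth affine systems with drift and unrestricted controls on connected manifolds. When all orbits of the control fields have codimension at most $1$, the criterion consists of a transversality condition and a cohomological condition on the closed leaves. The rank may vary and leaves may be dense. For analytic systems we obtain a geometric criterion as soon as one orbit has codimension at most $1$. In arbitrary codimension, a system is globally controllable if and only if its forward and backward reachable sets have interior points and some smooth feedback makes it preserve a smooth positive density with finite mass and integrable flux. This is a converse to the Lobry--Bonnard theorem. Under a rank condition of bounded step, the feedback can be chosen analytic for analytic systems on $\R^n$, and rational for polynomial systems on orbits of compact linear groups. These results extend, and on two points correct, the criteria of Ji, Zhang and Cheng.
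\end{abstract}

\section{Introduction}\label{S1}

We ask when every state of an affine control system
\begin{align}\label{sys}
\dot x=f_u|_x,\qquad f_u:=f+\sum_{i=1}^m u^ig_i,
\end{align}
can be steered to every other state. Here $f,g_1,\dots,g_m$ are smooth vector fields on a connected manifold $M$ of dimension $n\geqslant2$ without boundary. Controls are measurable, essentially bounded and $\R^m$-valued. The fields need not be complete, and statements about the flow $\psi^Y_t$ of a field $Y$ refer to the times for which it is defined.

Let $\A_f(p)$ be the set of states reachable from $p$. Then $\A_{-f}(p)$, the reachable set for the drift $-f$, is the set of states that can be steered to $p$. The system is \emph{globally controllable} if $\A_f(p)=M$ for all $p$. We call it \emph{attainable at $p$} if both $\A_f(p)$ and $\A_{-f}(p)$ have interior points, and \emph{attainable} if this holds for all $p$. Attainability is clearly necessary for global controllability. It follows from the \emph{rank condition}, $\Lie\{f,g_1,\dots,g_m\}|_x=T_xM$ for all $x$, and for analytic systems the two are equivalent \cite{agr}.

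One line of work compares the drift with the Lie algebra $G:=\Lie\{g_i\}$. Hunt \cite{hu79,hu82} studied boundaries of reachable sets, in particular for systems with $n-1$ controls. Bacciotti and Stefani \cite{bs} related global to local controllability along a partition of $M$, and Sun \cite{sun} treated planar systems. If $G$ has constant rank, a sufficient condition for global controllability \cite[Theorem 6.1]{che} is
\begin{align}\label{hull}
0\in\Int\Con\{G_*f(x),G|_x\}
\end{align}
for all $x$. Here $\Con$ is the convex hull, and $G_*f(x)$ consists of the values of $f$ transported to $x$ by flows of fields in $G$. Ji, Zhang and Cheng \cite[Theorem 2.5]{ji} state that \eqref{hull} is also necessary on $\R^n$ when $G$ has codimension $1$ and
\begin{itemize}
\item[\bf(A1)] $G$ has constant rank;
\item[\bf(A2)] every maximal integral manifold of $G$ is nowhere dense.
\end{itemize}
They make a similar statement in codimension $2$ \cite[Corollary 3.4]{ji}. Their argument in codimension $1$ needs each leaf to separate $\R^n$, which is true when the leaves are closed. As they stand, both statements have counterexamples (Examples \ref{exslit} and \ref{exint}).

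A second line starts with Lobry \cite{lob} and Bonnard \cite{bon}: the rank condition and a Poisson stable drift imply global controllability. See \cite{ks} for a recent refinement, and \cite{ba} for the idea of producing Poisson stability by feedback. Other related results are a criterion by closed trajectories on compact manifolds \cite{mar}, a linear test implying a weak form of controllability for driftless systems \cite{el}, and a sufficient bracket condition for small-time global controllability \cite{bp}.

The present article advances both lines. Section \ref{S2} removes {\bf(A1)}, {\bf(A2)} and the restriction to $\R^n$ from the criterion in codimension at most $1$ (Corollary \ref{cor1}). It also allows orbits of higher codimension, either on a small set under a transversality assumption (Theorem \ref{t1}), or on a proper subset when the system is analytic (Theorem \ref{tan}). Section \ref{S3} removes the restriction on the codimension. An attainable system is globally controllable exactly when the linear equation
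\[
\dv\Big(\rho f+\sum_{i=1}^m w^ig_i\Big)=0
\]
has a smooth solution with $\rho>0$ such that $\rho$ and the field in parentheses are integrable (Theorem \ref{t2}). Thus, up to smooth feedback, the Poisson stability assumed by Lobry and Bonnard is also necessary. We know of no earlier converse in this generality. Section \ref{S4} produces analytic solutions on $\R^n$ and rational solutions on compact homogeneous spaces, for analytic and polynomial systems respectively, under a rank condition of bounded step.

Throughout, $M$ carries a complete Riemannian metric, with measure $\dd x$, divergence $\dv$ and Hausdorff measures $\HH^k$. We write $Y\varphi$ for the derivative of a function $\varphi$ along $Y$.

\section{Necessary and Sufficient Conditions: Codimension at Most $1$}\label{S2}

For a closed set $C\subset M$, let $\X_C$ be the set of smooth fields whose forward flow preserves $C$. By the Bony--Brezis theorem \cite{bony,bre}, $Y\in\X_C$ if and only if
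\begin{align}\label{bb}
Y\varphi(x)\leqslant0\quad\text{whenever $\varphi$ is smooth and $\varphi|_C$ has a local maximum at $x\in C$.}
\end{align}
A set is \emph{invariant} if no trajectory of \eqref{sys} leaves it in positive time. A \emph{body} is a set $C\neq\varnothing,M$ that is the closure of its interior. An invariant body excludes global controllability. The following standard lemma gives the converse.

\begin{lemma}\label{linv}
\begin{enumerate}
\item A closed set $C$ is invariant if and only if $f,\pm g_1,\dots,\pm g_m\in\X_C$.
\item An attainable system that is not globally controllable has an invariant body.
\end{enumerate}
\end{lemma}
\begin{proof}
1) If $C$ is invariant, then $f$ and $\eps f\pm g_i$ satisfy \eqref{bb} for all $\eps>0$, and hence so do $\pm g_i$. Conversely, if $f$ and all $\pm g_i$ satisfy \eqref{bb}, so does every $f_u$. Thus piecewise constant controls preserve $C$. Other controls do so by approximation in $L^1$, since $C$ is closed.

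2) Let $q\notin\A_f(p)$. The flow of a fixed control is a diffeomorphism between open sets, so the nonempty set $\Int\A_f(p)$ and its closure are invariant. This closure misses the nonempty set $\Int\A_{-f}(q)$.
\end{proof}

Let $\PP$ be the set of finite compositions of flows of the $g_i$, with times of either sign, and let $\I_G(x)$ be the $\PP$-orbit of $x$. By the orbit theorem \cite{su73,ste}, $\I_G(x)$ is a connected immersed submanifold whose tangent spaces are spanned by the locally defined fields $\Phi_*g_i$, $\Phi\in\PP$. Its tangent space at $x$ contains $G|_x$, with equality under {\bf(A1)} and for analytic systems. Put
\[
\Sigma:=\{x\mid\dim\I_G(x)\leqslant n-2\},\qquad N:=M\setminus\Sigma .
\]
The set $\Sigma$ is closed. An orbit in $N$ is either open or of dimension $n-1$. In the second case we call it a \emph{leaf}.

Let $x$ lie on a leaf. Choose fields $Y_1,\dots,Y_{n-1}$ of the form $\Phi_*g_i$ spanning its tangent space at $x$, and a transverse curve $c$ with $c(0)=x$. Then
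\[
(s,y)\mapsto\psi^{Y_1}_{s_1}\cdots\psi^{Y_{n-1}}_{s_{n-1}}(c(y))
\]
is a chart on a small cube centred at $0$. We call it a \emph{box} at $x$. Each plaque $\{y=\mathrm{const}\}$ lies in one orbit, and is open in that orbit if the orbit is a leaf.

A leaf that is closed in $N$ is embedded. Indeed, the $y$-values of its plaques in a box form a closed countable set, which has an isolated point, and $\PP$ carries the picture near the corresponding plaque to every point of the leaf.

We shall use the following assumptions.
\begin{itemize}
\item[\bf(B1)] $\HH^{n-1}(\Sigma)=0$.
\item[\bf(B2)] Every leaf contains a point at which $f$ is not tangent to it.
\end{itemize}
The rank condition implies {\bf(B2)}, because brackets of fields tangent to a leaf are tangent to it.

\begin{lemma}\label{latt}
Under {\bf(B2)} the system is attainable at every point of $N$. If $\Sigma=\varnothing$, then {\bf(B2)} is necessary for global controllability.
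\end{lemma}
\begin{proof}
Let $p\in N$. By {\bf(B2)} there are $\Psi\in\PP$ and fields $Y_1,\dots,Y_n$ forming a basis at $\Psi(p)$, all of the form $\Phi_*g_i$, except that $Y_n=f$ if $\I_G(p)$ is a leaf. The map $s\mapsto\psi^{Y_n}_{s_n}\cdots\psi^{Y_1}_{s_1}\Psi(p)$ has rank $n$ at $0$. Since $\psi_s^{\Phi_*g_i}=\Phi\psi_s^{g_i}\Phi^{-1}$, it is a composition of flows of the $g_i$ and at most one flow of $f$. As a function of all the durations, this composition has rank $n$.

Perturb the durations so that none is zero and that of $f$ is positive. We obtain a composition of positive-time flows of $f$ and $\pm g_i$, still of rank $n$. The rank persists when each $\pm g_i$ is replaced by $\eps f\pm g_i$ with $\eps>0$ small. These fields are positive multiples of fields $f_u$, so $\Int\A_f(p)\neq\varnothing$. The same argument applies to $-f$.

Now let $\Sigma=\varnothing$, let $f$ be everywhere tangent to a leaf $L$, and let $\gamma$ be a trajectory starting on $L$. Suppose $\gamma(t_0)\in\overline L$. The orbit of this point is not open, so there is a box at it. The functions $fy$ and $g_iy$ vanish on the plaques of $L$, hence by continuity on $\{y=0\}$. By uniqueness of solutions, $\gamma(t)$ lies in this plaque for all $t$ near $t_0$. Therefore $\{t\mid\gamma(t)\in L\}$ is open and closed, and $\gamma$ never leaves $L$.
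\end{proof}

The obstructions to controllability are described by two notions.

\begin{definition}
\begin{enumerate}
\item A body $C$ is \emph{smooth} at $x\in\partial C$ if it is a closed half-space in some chart around $x$. Let $Z(C)$ be the closed set of the remaining boundary points. We call $C$ a \emph{trap} if $\HH^{n-1}(Z(C))=0$ and, at each smooth boundary point, all $g_i$ are tangent to $\partial C$ while $f$ is tangent or points into $C$.
\item A \emph{gate} is a leaf $L$ that is closed in $N$ and has a continuous unit normal $\nu$ with $\langle f,\nu\rangle\geqslant0$ on $L$. Under {\bf(B2)}, $\nu$ is unique. The class $[L]\in H^1(N;\R)$ assigns to a loop in $N$ its algebraic number of crossings of $L$ in the direction $\nu$.
\end{enumerate}
\end{definition}

Traps are analogues of the dead-end components of foliation theory \cite{cc}. The idea of looking for integral manifolds in the boundary of a reachable set is Hunt's \cite{hu79,hu82}.

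\begin{lemma}\label{ltrap}
A body $C$ with $\HH^{n-1}(Z(C))=0$ is invariant if and only if it is a trap.
\end{lemma}
\begin{proof}
Necessity follows from Lemma \ref{linv} and \eqref{bb}. Let $C$ be a trap, $Z=Z(C)$ and $Y\in\{f,\pm g_i\}$. Since $\HH^n(Z\times\R)=0$ and the flow is locally Lipschitz, the points whose $Y$-trajectory meets $Z$ form a null set. The trajectory of any other point of $C$ stays in the manifold $M\setminus Z$, where \eqref{bb} holds, and so it stays in $C$. Such points are dense in $C$, because $C$ is a body. By continuity $Y\in\X_C$, and Lemma \ref{linv} applies.
\end{proof}

The next lemma replaces {\bf(A2)}. However the leaves accumulate, those on the boundary of a closed invariant set are closed.

\begin{lemma}\label{lkey}
Assume {\bf(B2)} and let $C$ be an invariant body. Then $Z(C)\subset\Sigma$, and $\partial C\cap N$ is the union of a family of gates, locally finite in $N$, whose normals point into $C$.
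\end{lemma}
\begin{proof}
By Lemma \ref{linv}, $z\in C\Leftrightarrow\Phi(z)\in C$ for $\Phi\in\PP$. Hence $C$, $\partial C$ and $Z(C)$ are unions of orbits. As $\partial C$ has empty interior, each orbit $L\subset\partial C\cap N$ is a leaf.

Take $q\in L$ at which $f$ is transverse to $L$, and a box at $q$ on which $fy>0$. In this box $C=\{y\in B\}$, with $B$ relatively closed in an interval $(-\eps,\eps)$. If $b\in B$, following $f$ shows that $[b,b+\delta)\subset B$ for some $\delta>0$. Since $B$ is closed, it follows that $[b,\eps)\subset B$. As $0$ is a boundary point of $B$, we get $B=[0,\eps)$.

Thus $C$ is smooth at $q$, and $\partial C$ coincides near $q$ with a plaque of $L$. Applying $\PP$, the same holds at every point of $L$. So $\partial C\cap N$ is a closed embedded hypersurface of $N$ whose components are leaves, and these form a locally finite family. By \eqref{bb}, $f$ nowhere points out of $C$ along them.
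\end{proof}

We can now prove the main theorem of this section.

\begin{theorem}\label{t1}
Assume {\bf(B1)} and {\bf(B2)}. The following are equivalent.
\begin{enumerate}
\item The system \eqref{sys} is globally controllable.
\item It is attainable at each point of $\Sigma$ and has no trap.
\item It is attainable at each point of $\Sigma$, and no nonempty family of distinct gates $L_j$, locally finite in $N$, satisfies $\sum_ja_j[L_j]=0$ with all $a_j>0$.
\end{enumerate}
If $\dim H^1(N;\R)<\infty$, the condition on gates in 3) is equivalent to
\begin{align}\label{coh}
0\notin\Con\{[L]\mid L\text{ is a gate}\}.
\end{align}
\end{theorem}
\begin{proof}
The sum in 3) makes sense because a loop meets only finitely many $L_j$. By {\bf(B1)}, in any chart almost every line of a given direction misses $\Sigma$. Hence $N$ is dense and connected.

1)$\Rightarrow$2) follows from Lemma \ref{ltrap}.

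2)$\Rightarrow$3). Suppose $\sum a_j[L_j]=0$, and fix $x_0\in N':=N\setminus\bigcup L_j$. For $x\in N'$ choose a path in $N$ from $x_0$ to $x$, let $n_j$ be its algebraic number of crossings of $L_j$, and put $h(x):=\sum a_jn_j$. This does not depend on the path. The function $h$ is locally constant on $N'$ and increases by $a_j$ across $L_j$ in the direction $\nu$.

Choose $c$ strictly between the two values of $h$ near some point of one of the gates. Let $C$ be the closure in $M$ of $\{h>c\}$. It is a body, since it is nonempty and misses the nonempty open set $\{h<c\}$. Near a point of $N$, the set $C$ is empty, or everything, or the closed side of some $L_j$ into which $\nu$ points. Thus $Z(C)\subset\Sigma$ and $C$ is a trap.

3)$\Rightarrow$1). By Lemma \ref{latt} the system is attainable. If it is not globally controllable, Lemma \ref{linv} gives an invariant body $C$. The connected set $N$ meets both $C$ and its complement, so $\partial C\cap N\neq\varnothing$. Let $L_j$ be the gates given by Lemma \ref{lkey}. A loop in $N$ transverse to them enters $C$ as often as it leaves it. Hence $\sum[L_j]=0$, contrary to 3).

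Finally, a failure of \eqref{coh} gives a finite relation as in 3). Conversely, let $\dim H^1(N;\R)<\infty$ and $\sum a_j[L_j]=0$. Finitely many loops span $H_1(N;\R)$, and every $L_j$ that misses them has class zero. So either the family is finite or it contains a gate of class zero. In both cases \eqref{coh} fails.
\end{proof}

\begin{corollary}\label{cor1}
Suppose $\Sigma=\varnothing$, which holds if $\dim G|_x\geqslant n-1$ for all $x$. Then \eqref{sys} is globally controllable if and only if {\bf(B2)} and the condition on gates in Theorem \ref{t1} hold. If moreover $M$ is simply connected, it is globally controllable if and only if {\bf(B2)} holds and $f$ points strictly to each side of every closed leaf at some point of that leaf.
\end{corollary}
\begin{proof}
Combine Theorem \ref{t1} and Lemma \ref{latt}. If $M$ is simply connected, closed embedded hypersurfaces are two-sided and $H^1(M;\R)=0$. So \eqref{coh} says that there is no gate.
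\end{proof}

\begin{remark}
Let $M=\R^n$ and let $G$ have constant rank $n-1$. Transport by flows of $G$ preserves the sides of a leaf, so \eqref{hull} at $x$ says that $f$ points to both sides of $\I_G(x)$. Hence global controllability is equivalent to {\bf(B2)} together with \eqref{hull} \emph{on the closed leaves only}. When all leaves are closed, this is the criterion of \cite{ji}.
\end{remark}

For analytic systems {\bf(B1)} can be dropped, so that $\Sigma$ may contain hypersurfaces. This covers, for example, all analytic systems on surfaces with a control field that is not identically zero.

\begin{theorem}\label{tan}
Let \eqref{sys} be real analytic, with $\dim G|_x\geqslant n-1$ for at least one $x$. It is globally controllable if and only if it satisfies the rank condition and has no trap. Under the rank condition, the boundary of a trap lies in the union of $\Sigma$ and the gates.
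\end{theorem}
\begin{proof}
The rank condition is necessary, and it implies attainability and {\bf(B2)}. Assume it. By Lemmas \ref{linv}, \ref{ltrap} and \ref{lkey}, it suffices to prove $\HH^{n-1}(Z(C))=0$ for every invariant body $C$. This is a local question, so we work in a connected analytic chart. We use a consequence of analytic stratification \cite{bm}: outside an $\HH^{n-1}$-null set, the zero set of an analytic function $c\not\equiv0$ is locally a hypersurface $H=\{s=0\}$, with $s$ an analytic coordinate.

Suppose first that $G$ has rank $n$ somewhere. By analyticity there are $Y_j\in G$ with $c:=\det(Y_1,\dots,Y_n)\not\equiv0$. Since $\partial C$ misses the open orbits, $\partial C\subset\{c=0\}$. Where this zero set is a hypersurface $H$, the body $C$ is locally empty, everything, or one closed side of $H$. So $Z(C)$ is null.

Otherwise choose $Y_j\in G$ with $\omega:=\det(Y_1,\dots,Y_{n-1},\cdot)\not\equiv0$. Where $\omega\neq0$ we have $\ker\omega=G$, so $\omega\wedge\dd\omega=0$. The rank condition gives $c:=\omega(f)\not\equiv0$, and $Z(C)\subset\Sigma\subset\{c=0\}$. Near a point where $\{c=0\}$ is a connected hypersurface $H=\{s=0\}$, write $\omega=s^k\omega'$ with $\omega'$ analytic and $k\geqslant0$ maximal. Discard the zeros of $\omega'$ on $H$. Discard also the zeros of $\dd s\wedge\omega'$ on $H$, unless this form vanishes at every point of $H$. The discarded sets are $\HH^{n-1}$-null.

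Near a remaining point of $H$, the Frobenius theorem gives a coordinate $y$ with $\ker\omega'=\ker\dd y$. Either $H=\{y=0\}$, or $s$ and $y$ belong to one coordinate system. Take a small cube in such coordinates. On each of the two open half-cubes cut out by $H$, the level sets of $y$ lie in orbits and $fy\neq0$. As in Lemma \ref{lkey}, $C$ is given there by $y\in B_\pm$, where $B_\pm$ is empty or a nondegenerate interval. Being a body, $C$ is the closure of these two pieces within the cube. If $H=\{y=0\}$, it is smooth at all its boundary points in the cube. In the other case, its nonsmooth points lie in $\{s=0,\ y\in\partial B_+\cup\partial B_-\}$, which is $\HH^{n-1}$-null.
\end{proof}

\begin{example}
On $\R^2$ let $g_1=(x_1,x_2)$ and $f=(1-x_2,x_1)$. Then $\Sigma=\{0\}$ and the leaves are the open rays. The rank condition holds, since $[g_1,f]=(-1,0)$ and $[f,[g_1,f]]=(0,1)$. As $\det(g_1,f)=|x|^2-x_2$, the gates are the rays in $\{x_2\leqslant0\}$. They all have the same nonzero class in $H^1(\R^2\setminus\{0\};\R)$. So the system is globally controllable, although $f$ crosses each of these rays in one direction only.
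\end{example}

\begin{example}\label{exslit}
We construct a globally controllable system on $\R^3$ that satisfies {\bf(A1)} and {\bf(A2)}, has only embedded leaves, and violates \eqref{hull} everywhere. The construction is in the spirit of Hector's foliations \cite{hec}.

For $j\geqslant1$ let $p_j=(j,0)\in\R^2$, and put
\[
M:=(\R^2\times\R)\setminus\bigcup_{j\geqslant1}\{p_j\}\times[-j,\infty),
\]
with coordinates $(x_1,x_2,z)$. Every vertical line meets $M$ in an interval, and $M$ contains the graph of a smooth function on $\R^2$. Flowing this graph along a complete positive multiple of $\partial_z$ shows that $M$ is diffeomorphic to $\R^3$.

Let $J_j=[-j,j]$. Choose a smooth $b_j(z)\geqslant0$, positive exactly on $\Int J_j$, and so large that the time-one map $h_j$ of $b_j\partial_z$ moves $J_{j-1}$ off itself. Let $\theta_j$ be the polar angle about $p_j$, cut along the upward ray. Let $\kappa$ be a bump function supported in $(-\frac13,\frac13)$ and equal to $1$ near $0$. Then $\beta_j:=\kappa(x_1-j)\theta_j/2\pi$ is a smooth map $\R^2\setminus\{p_j\}\to\R/\Z$. The form
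\[
\omega:=\dd z-\sum_jb_j(z)\,\dd\beta_j
\]
is smooth on $M$. It is integrable because the $\dd\beta_j$ are closed and have disjoint supports. Lifting paths in $\R^2\setminus\{p_1,p_2,\dots\}$ shows that each leaf meets the $z$-axis in one orbit of the group $\Gamma=\langle h_1,h_2,\dots\rangle$.

Let $\Gamma_j=\langle h_1,\dots,h_j\rangle$, with $\Gamma_0$ trivial. The intervals $h_j^k(J_{j-1})$, $k\in\Z$, are disjoint and ordered by $k$, and $\Gamma_{j-1}$ fixes every point outside $J_{j-1}$. Hence
\[
\Gamma_jz=\bigcup_{k\in\Z}h_j^k(\Gamma_{j-1}z)\qquad(z\in J_{j-1}),
\]
while a $\Gamma_j$-orbit missing $J_{j-1}$ is an orbit of $h_j$. By induction, each $\Gamma_j$-orbit consists of isolated points, and $\Gamma z\cap J_j=\Gamma_jz$ for $z\in J_j$. So each $\Gamma$-orbit consists of isolated points. None is closed, since $h_j^k(z)$ increases strictly to $j$ when $|z|<j$. Thus all leaves are embedded, hence nowhere dense, and none is closed.

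Let $g_1,g_2\in\ker\omega$ be the lifts of $\partial_{x_1},\partial_{x_2}$ and let $f=\partial_z$. These fields can be made complete by positive factors. The system is globally controllable by Corollary \ref{cor1}, and \eqref{hull} fails everywhere because $\omega(f)>0$.
\end{example}

\section{Necessary and Sufficient Conditions: Arbitrary Codimension}\label{S3}

In this section nothing is assumed about $G$. For a tuple $\xi=(\rho,w^1,\dots,w^m)$ of smooth functions, put
\[
V_\xi:=\rho f+\sum_{i=1}^mw^ig_i .
\]

\begin{definition}
The tuple $\xi$ is a \emph{circulation} if $\rho\geqslant0$ and $\dv V_\xi=0$. It is a \emph{full circulation} if moreover $\rho>0$ everywhere and $\int_M(\rho+|V_\xi|)\,\dd x<\infty$.
\end{definition}

A full circulation amounts to a smooth feedback $u^i=w^i/\rho$ and a positive invariant density $\rho$ of the closed loop, with finite mass and integrable flux $V_\xi=\rho f_u$. A point is \emph{recurrent} for a vector field if its trajectory exists for all $t\geqslant0$ and returns to each of its neighbourhoods at arbitrarily large times. The field is \emph{Poisson stable} if its recurrent points are dense.

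We obtain circulations by averaging closed trajectories. For curves transverse to a foliation this idea is due to Calabi \cite{cal} and Sullivan \cite{sul}. There, every curve $C^1$-close to an admissible one is admissible. This is false for \eqref{sys}, and an average of closed trajectories need not be smooth. We gain smoothness by going around a loop twice, so that either lap can absorb the variations of the other.

\begin{lemma}\label{lloop}
If \eqref{sys} is globally controllable, then for each $p\in M$ it has a compactly supported circulation with $\rho(p)>0$.
\end{lemma}
\begin{proof}
A globally controllable smooth system is controllable by piecewise constant controls (\cite{gs}; see also \cite[Theorem 3]{jou}). By \cite{su76}, every point is then normally reachable from itself. This means that there are fields $X_j=f_{u_j}$ with constant $u_1,\dots,u_k\in\R^m$, and $t^0\in(0,\infty)^k$, such that the maps $\Phi_t:=\psi^{X_k}_{t_k}\cdots\psi^{X_1}_{t_1}$ satisfy $\Phi_{t^0}(p)=p$, and $t\mapsto\Phi_t(p)$ has rank $n$ at $t^0$. Neither result requires the rank condition.

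Near $z^0=(p,t^0,t^0)$ consider
\[
\Lambda:=\{z=(y,s,t)\in M\times\R^k\times\R^k\mid\Phi_t\Phi_s(y)=y\}.
\]
In a chart at $p$, the partial derivatives of $\Phi_t\Phi_s(y)-y$ with respect to $s$ and with respect to $t$ are each surjective at $z^0$. Hence, after shrinking, $\Lambda$ is a manifold on which all durations are positive, and both projections
\begin{align}\label{proj}
z\mapsto(y,s),\qquad z\mapsto(y,t)
\end{align}
are submersions from $\Lambda$ to $M\times\R^k$.

Each $z\in\Lambda$ defines a closed trajectory with $2k$ arcs. For $1\leqslant j\leqslant k$ put $X_{k+j}=X_j$, $u_{k+j}=u_j$, $\tau_j=s_j$ and $\tau_{k+j}=t_j$. Parametrize the arcs by $\theta\in[0,1]$:
\begin{align*}
e_j(z,\theta)&:=\psi^{X_j}_{\theta s_j}\psi^{X_{j-1}}_{s_{j-1}}\cdots\psi^{X_1}_{s_1}(y),\\
e_{k+j}(z,\theta)&:=\psi^{X_j}_{(\theta-1)t_j}\psi^{X_{j+1}}_{-t_{j+1}}\cdots\psi^{X_k}_{-t_k}(y).
\end{align*}
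After a further shrinking, these maps are defined for $\theta$ in an open interval containing $[0,1]$. For all $j$ modulo $2k$ we have
\begin{align}\label{arcs}
\partial_\theta e_j=\tau_jX_j|_{e_j},\qquad e_j(z,1)=e_{j+1}(z,0).
\end{align}
For fixed $\theta$, each $e_j$ factors through one of the projections \eqref{proj}, followed by a map that is a local diffeomorphism in $y$. So every $e_j(\cdot,\theta):\Lambda\to M$ is a submersion.

Let $\mu$ be a smooth nonnegative density on $\Lambda$, compactly supported and positive at $z^0$. Integration along the fibres of the submersion $(z,\theta)\mapsto(e_j(z,\theta),\theta)$ gives
\[
e_j(\cdot,\theta)_*(\tau_j\mu)=r_j(x,\theta)\,\dd x,
\]
with $r_j\geqslant0$ smooth in $(x,\theta)$ and $r_1(p,0)>0$. The functions $\rho_j:=\int_0^1r_j(\cdot,\theta)\,\dd\theta$ are therefore smooth, nonnegative and compactly supported, and $\rho_1(p)>0$. For every smooth $\varphi$, \eqref{arcs} gives
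\[
\sum_{j=1}^{2k}\int_M\rho_j\,X_j\varphi\,\dd x
=\int_\Lambda\sum_{j=1}^{2k}\big[\varphi(e_j(z,1))-\varphi(e_j(z,0))\big]\,\dd\mu=0 .
\]
Thus $\dv\sum_j\rho_jX_j=0$. Take $\rho=\sum_j\rho_j$ and $w^i=\sum_ju_j^i\rho_j$.
\end{proof}

\begin{theorem}\label{t2}
For any smooth system \eqref{sys}, the following are equivalent.
\begin{enumerate}
\item It is globally controllable.
\item It is attainable, and for each $p$ it has a compactly supported circulation with $\rho(p)>0$.
\item It is attainable and has a full circulation.
\item It is attainable, and $f_u$ is Poisson stable for some smooth feedback $u:M\to\R^m$.
\end{enumerate}
In particular, under the rank condition, global controllability is equivalent to the existence of a full circulation.
\end{theorem}
\begin{proof}
1)$\Rightarrow$2) is Lemma \ref{lloop}.

2)$\Rightarrow$3). Choose countably many compactly supported circulations $\xi_l$ such that the sets $\{\rho_l>0\}$ cover $M$. Choose $c_l>0$ so small that the $C^l$-norm of $c_l\xi_l$ and the number $c_l\int(\rho_l+|V_{\xi_l}|)\,\dd x$ are at most $2^{-l}$. Then $\sum_lc_l\xi_l$ converges with all its derivatives, and its sum is a full circulation.

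3)$\Rightarrow$4). Put $u^i=w^i/\rho$ and $X=f_u$. Since $\dv(\rho X)=0$, the local flow of $X$ preserves the finite measure $\lambda=\rho\,\dd x$. If $D_t$ is the domain of $\psi^X_t$, then
\[
\int_{-T}^T\int_{D_t}|X|\circ\psi_t^X\,\dd\lambda\,\dd t\leqslant2T\int_M|V_\xi|\,\dd x<\infty .
\]
So almost every maximal trajectory has finite length over each bounded part of its time interval. As the metric is complete, these trajectories are defined for all $t\in\R$. By Poincar\'e's recurrence theorem, $\lambda$-almost every point is recurrent. Such points are dense because $\rho>0$.

4)$\Rightarrow$1). This is the argument of Lobry and Bonnard, with attainability in place of the rank condition. Suppose 1) fails, and let $C$ be an invariant body. By Lemma \ref{linv} and \eqref{bb}, $X:=f_u\in\X_C$.

We claim that $-X\in\X_C$. Otherwise $\psi^X_t(y)\in C$ for some $y\notin C$ and $t>0$. Since $C$ is a body, the open set $\{y\notin C\mid\psi_t^X(y)\in\Int C\}$ is then nonempty, and it contains a recurrent point. The trajectory of this point stays in the closed set $C$ after time $t$, which is a contradiction.

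By \eqref{bb}, it follows that $-f=-X+\sum u^ig_i\in\X_C$. Lemma \ref{linv} shows that $C$ is also invariant for the time-reversed system. Hence the flow of every control preserves both $C$ and its complement, and therefore preserves $\partial C$. But $\partial C$ is nonempty, as $M$ is connected, and it has empty interior. This contradicts attainability.
\end{proof}

\begin{remark}
The theorem explains why \eqref{hull} is special to codimension $1$. Let $M=\R^{n-k}\times\R^k$ with coordinates $(s,y)$, let $G$ span the $s$-directions, and let $f^\perp$ be the $y$-component of $f$. For a compactly supported circulation, the leafwise average
\[
\bar f(y):=\int\rho(s,y)f^\perp(s,y)\,\dd s
\]
is a compactly supported divergence-free field on $\R^k$. For $k=1$ it must vanish, so a convex combination of the transverse drift is zero on each leaf that meets $\{\rho>0\}$. For $k\geqslant2$ it need not vanish.
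\end{remark}

\begin{example}\label{exint}
The system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_2$ has codimension $2$, and its orbits $\I_G(x)$ are parallel lines. All vectors of $G_*f(x)$ have third component $x_2$, so \eqref{hull} fails everywhere. The system is nevertheless controllable, so \cite[Corollary 3.4]{ji} does not hold. A full circulation is
\[
\rho=\exp\big(-x_1^2-x_2^2-(x_1+x_3)^2\big),\qquad w=-x_2\rho .
\]
\end{example}

The next example shows that the criterion by traps does not extend to smooth systems of codimension $2$ either.

\begin{example}
Let $\phi:\R\to\R$ be $\frac12$-Lipschitz and of class $C^1$ on no interval. Let $E=\{x_3=\phi(x_2)\}\subset\R^2$, and let $a(x_2,x_3)\geqslant0$ be smooth with zero set $E$. On $\R^3$ take
\[
g_1=(1,0,0),\qquad f=(0,\ \sin x_1+ax_1\cos x_1,\ 1+ax_1\sin x_1).
\]
For fixed $(x_2,x_3)$, the field $f$ is analytic in $x_1$ and its values span a plane. So do its $x_1$-derivatives of order $\geqslant0$ at any point, which gives the rank condition. Near $\R\times E$ we have $\dot x_3>\frac12|\dot x_2|$. Hence $\{x_3\geqslant\phi(x_2)\}$ is invariant and the system is not globally controllable.

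Any invariant body has the form $\R\times B$. Suppose $\partial B\not\subset E$. Then some $b'\notin B$ has a nearest point $b\in B\setminus E$. By \eqref{bb}, $\langle(0,b'-b),f|_{(x_1,b)}\rangle\leqslant0$ for all $x_1$, which is impossible since $a(b)>0$. So $B$ is one of the two closed sides of $E$, and the body is smooth at no boundary point. By Lemma \ref{ltrap}, there is no trap.
\end{example}

\section{Feedback Construction for Analytic and Polynomial Systems}\label{S4}

The circulations of Section \ref{S3} are built from cut-off functions. We now replace them by analytic or rational ones, under the following assumption.
\begin{itemize}
\item[\bf(B3)] For some $r\geqslant1$, the brackets $Y_1,\dots,Y_q$ of length at most $r$ in $f,g_1,\dots,g_m$ span $T_xM$ for all $x$.
\end{itemize}
For $A=\{\alpha_1<\dots<\alpha_n\}$ write $Y_A=Y_{\alpha_1}\wedge\dots\wedge Y_{\alpha_n}$. Then {\bf(B3)} says that
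\[
Q:=\sum_A|Y_A|^2>0\quad\text{on }M.
\]
The rank condition implies {\bf(B3)} when $M$ is compact. It also does so for polynomial systems on $\R^n$, since the zero sets of $Q$ for $r=1,2,\dots$ form a decreasing chain of algebraic sets.

Approximating a circulation destroys the equation $\dv V_\xi=0$. The following lemma repairs it by differentiation alone. It is an instance of Gromov's algebraic solvability of underdetermined linear equations \cite[\S2.3.8]{gro}.

\begin{lemma}\label{lR}
Under {\bf(B3)} there is a linear differential operator $R$ of order at most $r-1$, from vector fields to $(m+1)$-tuples of functions, such that $\dv V_{RW}=\dv W$ for every smooth field $W$. Its coefficients are analytic if the system and the metric are.
\end{lemma}
\begin{proof}
By Cramer's rule,
\[
|Y_A|^2W=\sum_{j=1}^n\langle Y_{\alpha_1}\wedge\dots\wedge W\wedge\dots\wedge Y_{\alpha_n},Y_A\rangle\,Y_{\alpha_j},
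\]
with $W$ in the $j$-th place. Both sides vanish where $Y_A=0$. Summing over $A$ gives
\begin{align}\label{cramer}
W=\sum_\alpha Q^{-1}\ell_\alpha(W)\,Y_\alpha ,
\end{align}
where each $\ell_\alpha$ is a $1$-form. For a function $a$ and fields $X,Y$, integration by parts against a test function gives
\begin{align}\label{parts}
\dv(a[X,Y])=\dv\big(\dv(aY)\,X-\dv(aX)\,Y\big).
\end{align}
Use \eqref{parts} to shorten the brackets in \eqref{cramer}. After at most $r-1$ rounds we obtain a combination of $f,g_1,\dots,g_m$ with the same divergence as $W$. Let $RW$ be its tuple of coefficients.
\end{proof}

Let $\xi$ be a circulation, $\xi'$ any tuple, and $V'$ any divergence-free field. Put
\begin{align}\label{corr}
\xi'':=\xi'+R(V'-V_{\xi'}).
\end{align}
Then Lemma \ref{lR} and linearity give
\begin{align}\label{err}
\dv V_{\xi''}=0,\qquad \xi''-\xi=(\xi'-\xi)+R\big((V'-V_\xi)-V_{\xi'-\xi}\big).
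\end{align}

\subsection{Analytic Systems on $\R^n$}

\begin{theorem}\label{t3}
An analytic system on Euclidean $\R^n$ satisfying {\bf(B3)} is globally controllable if and only if it has an analytic full circulation. In particular, every globally controllable polynomial system on $\R^n$ is made Poisson stable by an analytic feedback.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{t2}. For necessity, let $\xi$ be a smooth full circulation. By the Poincar\'e lemma, $V_\xi^a=\sum_b\partial_bS^{ab}$ for a smooth skew-symmetric matrix $S$. Take an analytic tuple $\xi'$ and an analytic skew-symmetric matrix $S'$. The field $V'^a:=\sum_b\partial_bS'^{ab}$ is divergence-free, and the tuple $\xi''$ in \eqref{corr} is analytic.

By \eqref{err}, $\xi''-\xi$ is a fixed linear differential operator of order at most $r$ applied to $(\xi'-\xi,S'-S)$. By Whitney's approximation theorem \cite{wh}, these differences and their derivatives up to order $r$ can be made pointwise smaller than any given positive continuous function. We can thus arrange $|\xi''-\xi|<\eps$, where $\eps$ is a positive continuous function such that $\eps<\rho/2$ and $\eps\,(1+|f|+\sum|g_i|)$ is integrable. Then $\xi''$ is a full circulation.

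A globally controllable polynomial system satisfies the rank condition, hence {\bf(B3)}. The last assertion now follows from the proof of 3)$\Rightarrow$4) in Theorem \ref{t2}.
\end{proof}

\subsection{Polynomial Systems on Compact Homogeneous Spaces}

Let $M\subset\R^d$ be an orbit of a compact connected subgroup $K\subset O(d)$, with the induced metric. Spheres, tori and compact connected Lie groups are examples. Let $\R[M]$ be the space of restrictions of polynomials to $M$. A tangent field is \emph{polynomial} if its $d$ components lie in $\R[M]$.

\begin{theorem}\label{t4}
Let $f,g_1,\dots,g_m$ be polynomial fields on such an $M$, satisfying {\bf(B3)}. The system is globally controllable if and only if there are polynomials $P=(P_0,\dots,P_m)$ such that
\begin{align}\label{cert}
P_0>0\quad\text{and}\quad Q\,\dv V_P=r\,\dd Q(V_P)\qquad\text{on }M.
\end{align}
In that case the rational feedback $u^i=P_i/P_0$ preserves the density $P_0/Q^r$.
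\end{theorem}
\begin{proof}
Condition \eqref{cert} says that $Q^{-r}P$ is a full circulation. This gives sufficiency and the last assertion.

For necessity, call a function or field $K$-finite if its translates under $K$ span a finite-dimensional space. Polynomials are $K$-finite. Conversely, each isotypic component of $L^2(M)$ is finite-dimensional by the Peter--Weyl theorem. The projection onto it maps the dense subspace $\R[M]$ into itself, so the component lies in $\R[M]$. Thus the smooth $K$-finite functions are the polynomials, and taking components gives the same for fields. Since $\dv$ commutes with $K$, it maps polynomial fields into $\R[M]$.

The fields $Y_\alpha$ and the function $Q$ are polynomial. If $W$ is polynomial, the coefficients in \eqref{cramer} lie in $Q^{-1}\R[M]$. Each round of \eqref{parts} raises the power of $Q$ in the denominator by at most one. So the entries of $RW$ lie in $Q^{-r}\R[M]$.

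Let $\xi$ be a smooth full circulation. With respect to Haar measure on $K$, let $\kappa_l$ be the probability density proportional to $(d+\tr k)^l$, and put
\[
V_l':=\int_K\kappa_l(k)\,k_*V_\xi\,\dd k .
\]
This field is divergence-free. It is $K$-finite because $\kappa_l$ is, and hence it is polynomial. The densities $\kappa_l$ concentrate at the identity, so $V'_l\to V_\xi$ in $C^r$. Choose polynomial tuples $\xi_l'\to\xi$ in $C^r$, and define $\xi_l''$ by \eqref{corr}. Its entries lie in $Q^{-r}\R[M]$. By \eqref{err}, $\dv V_{\xi_l''}=0$ and $\xi_l''\to\xi$ uniformly. For large $l$, the tuple $P=Q^r\xi_l''$ satisfies \eqref{cert}.
\end{proof}

\begin{remark}
The orbit $M$ is a compact real algebraic set. After scaling $P$ we have $P_0>1$, and by Schm\"udgen's theorem \cite{sch}, $P_0-1$ then agrees on $M$ with a sum of squares. The equation in \eqref{cert} is linear in $P$. So each bound on the degrees gives a semidefinite feasibility problem, and under {\bf(B3)} the system is globally controllable exactly when one of these problems is feasible. The convex variables $(\rho,\rho u)$ and their use with sums of squares come from work on stabilization \cite{ran,ppr}.
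\end{remark}

\section{Conclusion}

When all orbits have codimension at most $1$, global controllability is decided by {\bf(B2)} and the cohomology classes of the closed leaves that the drift crosses in one direction only. In arbitrary codimension it is equivalent to attainability together with the existence of a full circulation. This condition is linear, and for polynomial systems on orbits of compact linear groups it has a finite algebraic certificate.

Two questions remain. We give no bound on the degree in Theorem \ref{t4}, so the semidefinite problems certify controllability but not its failure. We also do not know whether {\bf(B3)} can be weakened to the rank condition in Theorem \ref{t3}.

\end{document}
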